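# An Extended Mean Field Game for Storage with a Peak Demand Charge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the storage game of Alasseur, Ben Taher and Matoussi, the part of the bill that depends on maximum power is replaced by a quadratic running cost. We put the maximum back. We work in their linear quadratic model with one region, Ornstein–Uhlenbeck production and nondegenerate individual noise, and each node pays $\kappa$ times the peak of its net load. The game has a unique equilibrium for every $\kappa$. As $\kappa\to0$, the expected peak falls by an amount of order $\kappa^{1/2}$, and the spot price moves by an amount of order $\kappa$ in mean absolute value. The mean square displacement of the price is $\kappa^{\theta+o(1)}$, with $\theta=1+\pi/(2\arccos(-r))$. Here $r$ is the largest instantaneous correlation between the net loads of two nodes when $\kappa=0$. Every $\theta\in(3/2,2]$ occurs.

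**Keywords:** smart grid, demand charge, peak shaving, extended mean field games, common noise, Brownian motion in a wedge

## 1 Introduction

Many electricity bills contain a charge proportional to the highest power drawn during the billing period. A battery lowers this charge by discharging when the load approaches its record. If many consumers do so, their actions reach the spot market, and the effect depends on how often they approach their records together.

**The model and the question.** Alasseur, Ben Taher and Matoussi [1] describe a population of batteries coupled through the spot price as an Extended Mean Field Game (EMFG) with common noise. They motivate their demand charge by the maximum power, and approximate it by the time integral of the squared net load. The equilibrium is then explicit and depends smoothly on the tariff. We ask what a charge on the actual maximum does to the spot price, and whether the quadratic approximation predicts it.

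**Literature review for peak charges and MFG.** Recent storage games such as [2, 10] also use running costs. Peak charges have been studied for a single battery in discrete time [11, 14], and in a discrete time game with finitely many consumers [15]. Carmona and Cui [5] give a viscosity characterization for one consumer who controls the drift of a load and pays for its maximum. Here the control acts on the load itself, and the price is endogenous.

Our first order conditions are of the type found in the representation problem of Bank and El Karoui [3] and in consumption problems with a ratchet constraint. The running essential supremum and its passage times are used in that setting by Tanana [17]. He, Tan and Zou [9] prove mean field versions of [3], assuming a discrete common noise, an order structure, or a dimension reduction. Writing the equilibrium as a minimizer follows [1, 8].

On the probabilistic side, two imperfectly correlated Brownian motions have no common local maximum, as Cator [6] deduces from results on cone points. Krylov [13] and Benjamini and Shamov [4] prove singularity results for the law of a hitting time given part of the noise. The wedge exponent goes back to Spitzer [16], and one of our test functions is due to Varadhan and Williams [18]. To our knowledge, the response of an equilibrium price to a peak charge has not been determined in a diffusion model.

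**Main contributions.** We consider the one region linear quadratic model of [1], with Ornstein–Uhlenbeck production and nondegenerate individual noise. For every level $\kappa$ of the peak charge, we prove existence and uniqueness of the equilibrium and characterize it.

Our main result, Theorem 4.1, gives the response to a small charge. The peak obeys a square root law, and the mean square response of the price has an explicit exponent which varies continuously with the common noise. As a consequence, if the mean net load is not identically zero, a quadratic charge calibrated to the same peak reduction overstates the price response by a factor that diverges as $\kappa\to0$.

**Structure of the paper.** Section 2 sets up the model and Section 3 solves the EMFG. Section 4 states and proves the main result. Section 5 interprets it.

## 2 The power grid model

Let $W=(B,B^0)$ be a planar Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$, and let $(\mathcal F^0_t)$ be that of the common noise $B^0$. We write $\mathbb E_\tau,\mathbb P_\tau$ for conditioning on $\mathcal F_\tau$. Let $\mathcal A$ be the Hilbert space of square integrable progressively measurable processes, with $\langle x,y\rangle=\mathbb E\int_0^Tx_ty_t\,dt$ and norm $\|\cdot\|$. The formula $\bar x_t=\mathbb E[x_t|\mathcal F^0_t]=\mathbb E[x_t|\mathcal F^0_T]$ defines an orthogonal projection of $\mathcal A$.

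The net productions of a representative node and of the rest of the world satisfy
$$dQ_t=-a(Q_t-\mu(t))dt+\sigma\,dB_t+\sigma^c dB^0_t,\qquad dQ^0_t=-a^0(Q^0_t-\mu^0(t))dt+\sigma^0dB^0_t .$$
A storage action $\alpha\in\mathcal A$ gives the battery level $S_t=s_0+\int_0^t\alpha_s\,ds$ and the **net load** $\alpha-Q$.

### 2.1 Electricity spot price

When the population uses $\alpha$, the price is
$$P_t=p_0+p_1(\bar\alpha_t-\bar Q_t-Q^0_t).\tag{2.1}$$

### 2.2 Cost functions

The expected peak of $x\in\mathcal A$ is
$$G(x)=\mathbb E\big[\operatorname*{ess\,sup}_{t\in[0,T]}x_t\big]\in(-\infty,+\infty].$$
Facing a price $P\in\mathcal A$, a node pays $J_\kappa(\alpha,P)=J_0(\alpha,P)+\kappa\,G(\alpha-Q)$, where $\kappa\ge0$, $0\cdot\infty=0$, and
$$J_0(\alpha,P)=\mathbb E\int_0^T\Big[P_t(\alpha_t-Q_t)+\frac K2(\alpha_t-Q_t)^2+\frac C2\alpha_t^2+\frac{A_2}2S_t^2+A_1S_t\Big]dt+\mathbb E\Big[\frac{B_2}2S_T^2-B_1S_T\Big].$$
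Up to a constant, $J_0$ is the cost of [1, Section 4.2]. If $K=0$, the peak charge replaces the quadratic demand charge altogether.

**Assumption 2.1** (in force throughout)**.** The constants $\sigma,p_1,C,A_2,B_2$ are positive and $K,a,a^0$ are nonnegative. The functions $\mu,\mu^0$ are continuous, and the initial values are deterministic.

### 2.3 Optimality criterion

**Definition 2.1 (Mean field Nash equilibrium).** A control $\alpha\in\mathcal A$ is an equilibrium if it minimizes $J_\kappa(\cdot,P)$, where $P$ is the price (2.1) generated by $\alpha$.

## 3 The Extended Mean Field Game with a peak charge

The functional $G$ is convex and positively homogeneous. It is lower semicontinuous, by Fatou's lemma applied to $\operatorname{ess\,sup}x-T^{-1}\int_0^Tx\,dt\ge0$. For $x\in\mathcal A$, $t\in(0,T]$ and $l\in\mathbb R$, put
$$L_t=\operatorname*{ess\,sup}_{s<t}x_s,\qquad \tau_l=T\wedge\inf\{t>0:L_t>l\}.$$
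Then $\{L_t>l\}=\{\tau_l<t\}=\{\int_0^t1_{x_s>l}\,ds>0\}$. Hence $\tau_l$ is a stopping time, and $x\le L$ almost everywhere.

**Proposition 3.1 (Subgradients of the expected peak).** A process $\lambda\in\mathcal A$ belongs to $\partial G(x)$ if and only if
$$\lambda\ge0,\qquad \mathbb E\int_0^T\lambda\,dt=1,\qquad \mathbb E_\tau\int_\tau^T\lambda\,dt\le1\ \text{ for all stopping times }\tau\le T,\tag{3.1}$$
$$x=L\ \text{ a.e. on }\{\lambda>0\},\qquad \mathbb E_{\tau_l}\int_{\tau_l}^T\lambda\,dt=1_{\tau_l<T}\ \text{ for all }l.\tag{3.2}$$
In that case $\mathbb E(\int_0^T\lambda\,dt)^2\le2$.

**Proof.** By homogeneity, $\lambda\in\partial G(x)$ means that $\langle\lambda,y\rangle\le G(y)$ for all $y$, with equality at $x$. Testing with $y\le0$, with $y=\pm1$, and with $y=1_H1_{(\tau,T]}$ for $H\in\mathcal F_\tau$, gives (3.1).

Conversely, under (3.1), every $x\in\mathcal A$ satisfies
$$\mathbb E\int_0^T\lambda1_{x>l}\,dt\le\mathbb E\int_{\tau_l}^T\lambda\,dt\le\mathbb P(\tau_l<T)=\mathbb P(L_T>l).$$
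So the law of $x$ under the probability $\lambda\,dt\,d\mathbb P$ is stochastically dominated by the law of $L_T$. Hence $\langle\lambda,x\rangle\le G(x)$. Equality holds exactly when both displayed inequalities are equalities for all $l$, which is (3.2).

Finally, $\mathbb E(\int_0^T\lambda\,dt)^2=2\,\mathbb E\int_0^T\lambda_t\,\mathbb E_t[\int_t^T\lambda\,ds]\,dt\le2$. ∎

Put $\hat K=C+K$. For $u\in\mathcal A$, with $U_t=\int_0^tu\,ds$, define
$$(\mathcal Ku)_t=\mathbb E_t\Big[B_2U_T+A_2\int_t^TU_s\,ds\Big],\qquad \mathcal Ru=\hat Ku+\mathcal Ku+p_1\bar u .$$
Both operators are bounded and self-adjoint, and commute with $u\mapsto\bar u$. We have $\langle\mathcal Ku,u\rangle=\mathbb E[B_2U_T^2+A_2\int_0^TU^2dt]$. Thus $\mathcal R\ge\hat K$, and
$$\langle\mathcal K\lambda,\lambda\rangle\le2(B_2+A_2T)\quad\text{for every subgradient $\lambda$ of }G.\tag{3.3}$$

**Proposition 3.2 (Characterization of the equilibrium).** For each $\kappa\ge0$ there is a unique equilibrium $\alpha^\kappa$. Denote its price by $P^\kappa$ and its net load by $X^\kappa$. For $\kappa=0$, write $\alpha^\circ,P^\circ,X$ instead.

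For $\kappa>0$, the equilibrium is characterized by the coupling condition
$$0=Y_t+P_t+C\alpha_t+K(\alpha_t-Q_t)+\kappa\lambda_t,\qquad\lambda\in\partial G(\alpha-Q),\tag{3.4}$$
where $P$ is given by (2.1) and $Y_t=\mathbb E_t[B_2S_T-B_1+\int_t^T(A_2S_s+A_1)ds]$. Equivalently, $u=\alpha^\circ-\alpha^\kappa$ minimizes
$$\tfrac12\langle\mathcal Ru,u\rangle+\kappa\,G(X-u),\tag{3.5}$$
and then $\mathcal Ru=\kappa\lambda$.

**Proof.** The convex functional $J_0(\cdot,P)$ has gradient $Y+P+C\alpha+K(\alpha-Q)$, which gives (3.4). After substituting (2.1), this expression is affine in $\alpha$ with linear part $\mathcal R$. It therefore has a unique zero $\alpha^\circ$, and (3.4) reads $\mathcal Ru\in\kappa\,\partial G(X-u)$. This is the optimality condition for (3.5). That functional is strongly convex, lower semicontinuous and finite at $u=X$, so it has a unique minimizer. ∎

**Remark 3.1 (Clipping).** By (3.2) and (3.4), $X^\kappa=\min\{L,\,-(Y+P^\kappa+CQ)/\hat K\}$, where $L$ is the running peak of $X^\kappa$. A node follows the coupling condition of [1], clipped at a ceiling that it raises over time.

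We now record the equilibrium for $\kappa=0$, which is the case solved in [1]. For $d>0$ and $a\ge0$, let
$$\dot\phi_d=\phi_d^2/d-A_2,\quad\phi_d(T)=B_2,\qquad\qquad \dot f_{d,a}=(a+\phi_d/d)f_{d,a}-a,\quad f_{d,a}(T)=1.$$
The solutions exist on $[0,T]$, with $\phi_d>0$ and $0<f_{d,a}\le1$. Put $d_1=\hat K+p_1$.

**Proposition 3.3 (The reference load).** We have $dX_t=b_t\,dt+\varsigma_1(t)dB_t+\varsigma_0(t)dB^0_t$, where
$$\varsigma_1=-\sigma\Big(1-\frac K{\hat K}f_{\hat K,a}\Big),\qquad \varsigma_0=\frac{(K+p_1)\sigma^cf_{d_1,a}+p_1\sigma^0f_{d_1,a^0}}{d_1}-\sigma^c .$$
The vector $Z=(Q,\bar Q,Q^0,S,\bar S,X)$ solves a linear SDE. Its drift is affine in $Z$ with continuous coefficients, and its volatility is deterministic and $C^1$.

**Proof.** With $\tilde x=x-\bar x$, the coupling condition splits into
$$\hat K\tilde\alpha=K\tilde Q-\tilde Y,\qquad d_1\bar\alpha=(K+p_1)\bar Q+p_1Q^0-p_0-\bar Y .$$
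Identifying the drifts and terminal values of $\tilde Y$ and $\bar Y$ shows that it is solved by
$$\hat K\tilde\alpha=Kf_{\hat K,a}\tilde Q-\phi_{\hat K}\tilde S,\qquad d_1\bar\alpha=(K+p_1)f_{d_1,a}\bar Q+p_1f_{d_1,a^0}Q^0-\phi_{d_1}\bar S+g,$$
where $g(T)=B_1-p_0$ and
$$\dot g=\phi_{d_1}g/d_1+A_1+(K+p_1)(1-f_{d_1,a})a\mu+p_1(1-f_{d_1,a^0})a^0\mu^0.$$
Apply Itô's formula to $X=\alpha^\circ-Q$. ∎

## 4 The case of a small charge

Note that $|\varsigma_1|\ge\sigma C/\hat K>0$. Put
$$\varsigma^2=\varsigma_0^2+\varsigma_1^2,\qquad r(t)=\frac{\varsigma_0(t)^2}{\varsigma(t)^2},\qquad r_{\max}=\max_{[0,T]}r\in[0,1).$$
Thus $r(t)$ is the instantaneous correlation between the reference loads of two nodes.

The symbols $\lesssim$ and $\asymp$ hide positive constants. These depend only on the model data other than $\kappa$, and on the parameters $R,q,\nu_1$ where those appear. Numbered constants $c_i$ are local to each proof.

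**Theorem 4.1 (Response to the peak charge).** Under Assumption 2.1, the following hold as $\kappa\downarrow0$.

1. $G(X)-G(X^\kappa)\asymp\kappa^{1/2}$ and $\|\alpha^\kappa-\alpha^\circ\|^2\asymp\kappa^{3/2}$.
2. $\mathbb E\int_0^T|P^\kappa_t-P^\circ_t|\,dt\asymp\kappa$.
3. We have
$$\mathbb E\int_0^T|P^\kappa_t-P^\circ_t|^2dt=\kappa^{\theta+o(1)},\qquad \theta=1+\frac{\pi}{2\arccos(-r_{\max})}.$$
If $r_{\max}>0$, the left side is moreover $O(\kappa^\theta)$.

We first reduce the game to a problem for one node. We then show that this node acts when its load is within a distance of order $\sqrt\kappa$ of its record. Finally, we estimate how often two nodes are in that position together.

### 4.1 Reduction to a peak shaving problem

Let $k=\kappa/\hat K$, and let $v$ be the unique minimizer of $\frac12\|v\|^2+k\,G(X-v)$. Recall that $u=\alpha^\circ-\alpha^\kappa$, so that $P^\kappa-P^\circ=-p_1\bar u$.

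**Proposition 4.1 (Comparison with the game).** We have
$$\|\bar u\|\lesssim\|\bar v\|+\kappa,\qquad\|\bar v\|\lesssim\|\bar u\|+\kappa,\qquad\|u-v\|\lesssim\|\bar v\|+\kappa .$$

**Proof.** Let $\check v$ minimize (3.5) with $\mathcal R$ replaced by $\hat K+\mathcal K$. Monotonicity of $\partial G$ at the points $X-\check v$ and $X-v$ gives
$$\hat K\|\check v-v\|^2\le\langle\mathcal K\check v,v-\check v\rangle\le\tfrac14\langle\mathcal Kv,v\rangle .$$
Since $v/k\in\partial G(X-v)$, (3.3) yields $\|\check v-v\|\lesssim\kappa$.

Monotonicity at $X-u$ and $X-\check v$, together with $\mathcal K\ge0$, gives
$$\hat K\|u-\check v\|^2+p_1\langle\bar u,u-\check v\rangle\le0 .$$
Hence $\|\bar u\|\le\|\overline{\check v}\|$ and $\|u-\check v\|\le(p_1/\hat K)\|\bar u\|$. The three claims follow by the triangle inequality. ∎

### 4.2 Estimates on the reference load

For a process $V$, write $V^*_t=\sup_{s\le t}|V_s|$. Integration by parts and Gronwall's lemma show that $Z$ on $[s,t]$ is a Lipschitz function of $(Z_s,W-W_s)$ for the uniform norm, uniformly in $s,t$. In particular,
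$$|b_t|\lesssim1+|Z_t|\lesssim1+W_t^*,\qquad \mathbb E_\tau\sup_{[\tau,T]}|Z|^2\lesssim1+|Z_\tau|^2.\tag{4.1}$$

**Lemma 4.1.** Let $\tau\le\rho\le T$ be stopping times, and let $0<e\le\eta\le1$ be $\mathcal F_\tau$-measurable.

(a) If $|Z-Z_\tau|\le\eta$ on $[\tau,\rho]$, then
$$\eta^2\,\mathbb P_\tau(|Z_\rho-Z_\tau|=\eta)\lesssim(1+\eta|Z_\tau|)\,\mathbb E_\tau[\rho-\tau].$$

(b) Let $y=X-X_\tau$, or let $\tau=0$ and $y_t=\max_{s\le t}X_s-X_t$. If $|y|\le\eta$ and $4\eta|b|\le\varsigma^2$ on $[\tau,\rho]$, then
$$\mathbb E_\tau\int_\tau^\rho1_{|y|\le e}\,dt\gtrsim\frac e\eta\,\mathbb E_\tau[\rho-\tau].$$

**Proof.** For (a), apply Itô's formula to $|Z-Z_\tau|^2$.

For (b), let $\chi(y)=y^2$ for $|y|\le e$, and $\chi(y)=2e|y|-e^2$ otherwise. On $[-\eta,\eta]$, the function $\chi(y)-(e/\eta)y^2$ is nonnegative and its derivative is bounded by $2e$. Both vanish at $0$, so the running maximum does not contribute to Itô's formula. We obtain
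$$0\le\mathbb E_\tau\int_\tau^\rho\varsigma^2\Big(1_{|y|\le e}-\frac e{2\eta}\Big)dt,$$
which proves (b). ∎

**Lemma 4.2.** For each $R>0$ there is $R_1\ge R$ such that, for all $\delta\in(0,1]$ and all stopping times $\tau\le T$, the following hold on $\{|Z_\tau|\le R\}$.

(a) $\mathbb P_\tau\big(|X-X_\tau|\le\delta\text{ and }|Z|\le R_1\text{ on }[\tau,T]\big)\ge c(R,\delta)>0$.

(b) $\mathbb P_\tau\big(\max_{[\tau,T]}X<X_\tau+\delta\big)\gtrsim\delta$.

**Proof.** (a) Starting from $Z_\tau$, drive the equation of $Z$ by the path $(\omega,0)$, where $\omega_\tau=0$ and $\dot\omega=-b/\varsigma_1$. This is a linear ODE along which $X$ is constant and $|Z|+|\dot\omega|\lesssim1$. By Lipschitz dependence, the required event occurs when $W-W_\tau$ stays within $c_1\delta$ of $(\omega,0)$, for a small constant $c_1$. By the Cameron–Martin formula and Jensen's inequality, this has conditional probability at least $\exp(-\frac12\int\dot\omega^2)\,\mathbb P(W_T^*\le c_1\delta)$.

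(b) Fix a small $\eta=\eta(R)$. By monotonicity we may assume $\delta<\eta$. Put $y=X_\tau+\delta-X$. Let $\rho$ be the first time after $\tau$ at which $y\in\{0,\eta\}$ or $|Z-Z_\tau|=1$, capped at $T$.

Before $\rho$ the drift $b$ is bounded, so $y(\eta-y)$ has drift at most $-\varsigma^2/2$. Hence $\mathbb E_\tau[\rho-\tau]\lesssim\delta\eta$. For small $\eta$ it follows that
$$\eta\,\mathbb P_\tau(y_\rho>0)\ge\mathbb E_\tau y_\rho\ge\delta/2,\qquad \mathbb P_\tau(|Z_\rho-Z_\tau|=1)\lesssim\delta\eta,$$
the second by Lemma 4.1(a). So, for small $\eta$, with probability at least $\delta$ the process $y$ is positive on $[\tau,\rho]$ and either $\rho=T$ or $y_\rho=\eta$. In the latter case, apply (a) at time $\rho$ with parameters $R+1$ and $\eta/2$. ∎

### 4.3 The depth of the shaving

Let $M_t=\max_{s\le t}X_s$ and $D=M-X$. From now on, $L$ and $\tau_l$ refer to $x=X-v$. Proposition 3.1 applies to $\lambda=v/k$ and gives $v=(X-L)^+$ a.e. We use this version of $v$.

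Assume $k\le1$ and $h:=k^{2/3}\le T/2$. Put
$$\underline t=t\wedge(T-h),\qquad \varepsilon_t=\sqrt k\,(T-\underline t)^{-1/4},\qquad\Theta=1+h^{-1/2}\sup_{[T-h,T]}|W-W_{T-h}| .$$
The variable $\Theta$ is independent of $\mathcal F_{T-h}$. It has all moments, and its law does not depend on $k$.

**Proposition 4.2 (Pathwise bounds).** There are positive constants $c$ and, for each $R>0$, $c_R$, independent of $k$, such that almost surely, for all $t\in(0,T]$,
$$(c_R\sqrt k-D_t)^+\,1_{Z^*_t\le R}\ \le\ v_t\ \le\ \big(c\,\Theta\,(1+W^*_{\underline t})^2\,\varepsilon_t-D_{\underline t}\big)^+ .\tag{4.2}$$

**Proof. Step 1: a lower bound on $L$.** Fix $s<T$ and $l\in\mathbb R$, and set
$$\eta=c_1\min\{\sqrt{T-s},\,(1+|Z_s|)^{-1}\},\qquad\delta_s=c_2\big(\sqrt{k/\eta}+k/\eta^2\big).$$
Here $c_1\le1$ is so small that $4\eta|b|\le\varsigma^2$ whenever $|Z-Z_s|\le\eta$. We show that, for $c_2$ large, the event $H=\{\tau_l>s,\ X_s\ge l+2\delta_s\}\in\mathcal F_s$ is null.

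On $H$, let $\rho=\tau_l\wedge\inf\{t\ge s:|Z_t-Z_s|=\eta\}$ and $m=\mathbb E_s[\rho-s]>0$. By (3.1) and (3.2),
$$\mathbb E_s\int_s^{\tau_l}v\,dt\le k\,\mathbb P_s(\tau_l=T).$$
If $\tau_l=T$, then either $\rho=T$ or $|Z_\rho-Z_s|=\eta$. By Markov's inequality and Lemma 4.1(a), the right side is $\lesssim km/\eta^2$.

Before $\tau_l$ we have $v\ge X-l$, which is at least $\delta_s$ when $|X-X_s|\le\delta_s$. By Lemma 4.1(b), the left side is $\gtrsim\delta_s\min(\delta_s,\eta)\,m/\eta$. Thus $\delta_s\min(\delta_s,\eta)\lesssim k/\eta$ on $H$. But $\delta_s\min(\delta_s,\eta)\ge c_2k/\eta$ when $c_2\ge1$, so $H$ is null for large $c_2$.

Using rational $s,l$ and the continuity of $X_s-2\delta_s$, we conclude that almost surely $L_t\ge X_s-2\delta_s$ for all $t\in(0,T)$ and $s\le t$.

**Step 2: the upper bound on $v$.** For $s\le t\le T-h$, (4.1) gives $1/\eta\lesssim(1+W^*_t)(T-t)^{-1/2}$. Also $k/(T-t)\le\varepsilon_t$. Step 1 therefore gives
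$$M_t-L_t\lesssim(1+W_t^*)^2\varepsilon_t ,$$
which is the claim for $t\le T-h$.

For $t>T-h$ we have $\varepsilon_t=\sqrt h=\varepsilon_{T-h}$ and $L_t\ge L_{T-h}$. Moreover $|X_t-X_{T-h}|\lesssim\Theta(1+W^*_{T-h})\sqrt h$, by (4.1) and integration by parts. The claim follows from the bound at time $T-h$.

**Step 3: the lower bound on $v$.** Let $\delta=c_R\sqrt k$ with $c_R\le1$, and let $\tau=\tau_l$. We show that $H=\{\tau<T,\ |Z_\tau|\le R,\ X_\tau<l+\delta\}$ is null for small $c_R$.

On $H$, let $\rho=T\wedge\inf\{t\ge\tau:X_t=l+2\delta\}$. On $(\tau,\rho)$ we have $L>l$, so $v\le2\delta1_{X>l}$. By (3.2) at $\tau$ and (3.1) at $\rho$,
$$k\,\mathbb P_\tau(\rho=T)\le\mathbb E_\tau\int_\tau^\rho v\,dt\le2\delta\,\mathbb E_\tau\int_\tau^\rho1_{X>l}\,dt .$$
The left side is $\gtrsim k\delta$ by Lemma 4.2(b). Itô's formula for $((X-l)^+)^2$ gives
$$4\delta^2\ge\mathbb E_\tau\int_\tau^\rho1_{X>l}(\varsigma^2-4\delta|b|)\,dt\ge\mathbb E_\tau\int_\tau^\rho1_{X>l}\Big(\frac{\varsigma^2}2-\frac{8\delta^2b^2}{\varsigma^2}\Big)dt .$$
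By (4.1), $\mathbb E_\tau\int_\tau^\rho1_{X>l}\,dt\lesssim\delta^2$. Hence $k\lesssim\delta^2$ on $H$, which is impossible for small $c_R$.

Now suppose $Z_t^*\le R$. Every rational $l<L_t$ has $\tau_l<t$, and so $M_t\ge X_{\tau_l}\ge l+\delta$. Thus $L_t\le M_t-\delta$, as required. ∎

### 4.4 Simultaneous peaks of two nodes

Let $B'$ be a Brownian motion independent of $W$, and put $\mathbf W=(B,B',B^0)$. A prime denotes the copy of a process obtained by replacing $B$ with $B'$. Conditional independence given $B^0$ yields
$$\|\bar v\|^2=\mathbb E\int_0^Tv_tv_t'\,dt.\tag{4.3}$$

For $q\in(0,1)$, put $\xi=\arccos(-q)$ and $\nu=\nu(q)=\pi/\xi\in(1,2)$. The map
$$w=y\,e^{i\xi/2}+y'e^{-i\xi/2}$$
sends the quadrant $\{y,y'\ge0\}$ onto the wedge $\{|\arg w|\le\xi/2\}$, and $|w|\asymp y+y'$. Let $\mathcal L=\frac12\varsigma^2(\partial_{yy}+\partial_{y'y'}+2r\,\partial_{yy'})$. For real $j$,
$$\mathcal L\operatorname{Re}w^j=\varsigma^2\,(r-q)\,j(j-1)\operatorname{Re}w^{j-2}.\tag{4.4}$$
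In the wedge,
$$\operatorname{Re}w^{\pm(2-\nu)}\asymp|w|^{\pm(2-\nu)},\qquad\operatorname{Re}w^{-\nu}\ge0,\qquad\operatorname{Re}w^\nu\asymp yy'|w|^{\nu-2}.\tag{4.5}$$
Indeed $(2-\nu)\xi/2<\pi/2=\nu\xi/2$. Also, both $\cos(\nu\arg w)$ and $yy'/|w|^2$ are positive inside the wedge and vanish to first order on its sides.

**Lemma 4.3 (Upper bounds).** Let $q\in(0,1)$ with $q\ge r_{\max}$. There is $c>0$ such that, for all $t\in(0,T]$, $\varepsilon>0$ and integers $n\ge1$,
$$\mathbb P(D_t\vee D'_t\le\varepsilon,\ n-1\le\mathbf W^*_t<n)\lesssim e^{-cn^2}(\varepsilon/\sqrt t)^\nu,$$
$$\mathbb P(D_t\le\varepsilon,\ n-1\le\mathbf W^*_t<n)\lesssim e^{-cn^2}\,\varepsilon/\sqrt t .$$

**Proof. Step 1: time reversal.** The process $\hat{\mathbf W}_s=\mathbf W_t-\mathbf W_{t-s}$ is a Brownian motion on $[0,t]$, and we work in its filtration. On the first event, $|b|,|b'|\le c_1n$ on $[0,t]$, by (4.1). Consequently
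$$y_s=2\varepsilon+c_1ns+\int_0^s\varsigma_1(t-\cdot)\,d\hat B+\int_0^s\varsigma_0(t-\cdot)\,d\hat B^0$$
and its copy $y'$ stay positive on $[0,t]$. Let $\zeta$ be the first zero of $y\wedge y'$, infinite if there is none.

Put $\eta=c_2\sqrt t/n$, with $c_2\le\min(1,T^{-1/2})$ to be chosen. If $\varepsilon>\eta$, the Gaussian tail of $\mathbf W_T^*$ already gives the result. So assume $\varepsilon\le\eta$, and let
$$\rho=\eta^2\wedge\inf\{s:|\hat{\mathbf W}_s|=\eta\}.$$
Integration by parts shows that $y,y'\le c_3\eta$ on $[0,\rho]$, with $c_3$ independent of $c_2$.

**Step 2: a test function.** On $(0,c_3\eta]^2$ consider
$$F=\eta^{2-\nu}\operatorname{Re}w^\nu-c_4\,yy'.$$
By (4.5), $F\ge0$ for a small $c_4>0$. By (4.4) and (4.5),
$$\mathcal LF\le-\varsigma^2\big(c_5(q-r)+c_4r\big)\le-\varsigma^2\min(c_4,c_5)\,q .$$
Also $|\nabla F|\lesssim\eta$, and none of these constants depends on $c_2$. The drift of $(y,y')$ contributes $O(n\eta)=O(c_2)$ to Itô's formula. For small $c_2$, the drift of $F(y,y')$ is therefore below a negative constant, so
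$$\mathbb E[\zeta\wedge\rho]\lesssim F(2\varepsilon,2\varepsilon)\lesssim\eta^{2-\nu}\varepsilon^\nu .$$
Since $\rho+|\hat{\mathbf W}_\rho|^2\ge\eta^2$ and $\mathbb E|\hat{\mathbf W}_{\zeta\wedge\rho}|^2=3\,\mathbb E[\zeta\wedge\rho]$, we get $\mathbb P(\zeta>\rho)\lesssim(\varepsilon/\eta)^\nu$.

**Step 3: conclusion.** If $\mathbf W^*_t\ge n-1$, then $\sup_{[\rho,t]}|\hat{\mathbf W}-\hat{\mathbf W}_\rho|\ge(n-3)/2$. By the strong Markov property, this has conditional probability $\lesssim e^{-c_6n^2}$ given the past at $\rho$. Absorbing the factor $n^\nu$ proves the first bound.

For the second, repeat the argument with $y$ alone and $F=y(c_3\eta-y)$. Here $\mathcal LF=-\varsigma^2$ and $F(2\varepsilon)\lesssim\eta\varepsilon$. ∎

**Lemma 4.4 (Lower bounds).** There is $R$ such that, for small $\varepsilon$,
$$\int_0^T\mathbb P(D_t\le\varepsilon,\ Z_t^*\le R)\,dt\gtrsim\varepsilon .$$
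If $r_{\max}>0$ and $\nu(r_{\max})<\nu_1<2$, then also, for small $\varepsilon$,
$$\int_0^T\mathbb P(D_t\vee D'_t\le\varepsilon,\ Z^*_t\vee Z'^*_t\le R)\,dt\gtrsim\varepsilon^{\nu_1}.$$

**Proof.** Take $R=R_1+1$, where $R_1$ is given by Lemma 4.2 for the radius $1+|Z_0|$. The first bound is Lemma 4.1(b) for $y=D$, with $\eta$ a small constant and $\rho$ the time at which $|Z-Z_0|$ reaches $\eta/2$, capped at $T$. We prove the second bound in the filtration of $\mathbf W$.

**Step 1: a test function.** Choose $q\in(0,r_{\max})$ with $\nu=\nu(q)<\nu_1$, and $t_0<t_1$ with $r\ge q$ on $[t_0,t_1]$. Let $\Phi=\operatorname{Re}w^{2-\nu}$, the function of [18]. By (4.4) and (4.5), $\mathcal L\Phi\le0$ on this interval. On the side $\{y=0\}$, the derivative $\partial_y\Phi$ is a multiple of $\cos(\nu\xi/2)=0$. Likewise $\partial_{y'}\Phi=0$ on $\{y'=0\}$.

Put $\gamma=2-\nu_1$, $\beta=\gamma/(2-\nu)\in(0,1)$ and $F=\Phi^\beta\asymp|w|^\gamma$. Homogeneity gives $|\nabla\Phi|\gtrsim\Phi/|w|$. Hence
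$$\mathcal LF\le-\tfrac12\beta(1-\beta)\varsigma^2(1-r_{\max})\Phi^{\beta-2}|\nabla\Phi|^2\le-c_1|w|^{\gamma-2},\qquad|\nabla F|\lesssim|w|^{\gamma-1}.$$
Fix $\eta\le1/2$ so small that, whenever $|Z|,|Z'|\le R$,
$$8\eta|b|\le\varsigma^2,\qquad \mathcal LF+(|b|+|b'|)|\nabla F|\le0\ \text{ on }[0,2\eta]^2\setminus\{0\}.\tag{4.6}$$

**Step 2: leaving the corner.** For $\eta_0\in(0,\eta]$, let
$$H=\{D_{t_0}\vee D'_{t_0}\le\eta_0,\ Z^*_{t_0}\vee Z'^*_{t_0}\le R_1\}.$$
By conditional independence and Jensen's inequality, $\mathbb P(H)$ is at least the square of the corresponding probability for one node. That probability is positive by Lemma 4.2(a).

Let $\rho$ be the first time after $t_0$ at which $|Z-Z_{t_0}|\vee|Z'-Z'_{t_0}|=\eta$, capped at $t_1$. On $H$ we have $D,D'\le2\eta$ and $Z^*,Z'^*\le R$ during $[t_0,\rho]$. Lemma 4.1(a) and Markov's inequality bound $\mathbb E_{t_0}[\rho-t_0]$ below on $H$, independently of $\eta_0$. By (4.6), $D^2$ has drift at least $\varsigma^2/2$. Since $F(D,D')\gtrsim D^2$, we obtain
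$$\mathbb E_{t_0}F(D_\rho,D'_\rho)\ge c_2>0\quad\text{on }H,$$
with $c_2$ independent of $\eta_0$. Now fix $\eta_0$ so that $F\le c_2/2$ on $[0,\eta_0]^2$.

**Step 3: smoothing.** Let $x_0=\min\{F:y\vee y'=1\}>0$. Take a smooth function $\chi$ with $0\le\chi(x)\le x$, which vanishes near $0$ and equals $x$ for $x\ge x_0$. Put $F_\varepsilon=\varepsilon^\gamma\chi(F/\varepsilon^\gamma)$.

This function is smooth on the closed quadrant and equals $F$ outside $[0,\varepsilon]^2$. On that square, $|F-F_\varepsilon|\lesssim\varepsilon^\gamma$, and by scaling the first two derivatives of $F_\varepsilon$ are $O(\varepsilon^{\gamma-2})$. It inherits the boundary conditions of $\Phi$, so the terms in $dM$ and $dM'$ vanish in Itô's formula. By (4.6), on $H$,
$$\frac{c_2}2-O(\varepsilon^\gamma)\le\mathbb E_{t_0}\big[F_\varepsilon(D_\rho,D'_\rho)-F_\varepsilon(D_{t_0},D'_{t_0})\big]\lesssim\varepsilon^{-\nu_1}\,\mathbb E_{t_0}\int_{t_0}^\rho1_{D\vee D'\le\varepsilon}\,dt .$$
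Integrating over $H$ finishes the proof. ∎

### 4.5 Proof of Theorem 4.1

**Step 1: the size of $v$ and $\bar v$.** Fix $q\in(0,1)$ with $q\ge r_{\max}$. Use the upper bound in (4.2), condition on $\Theta\vee\Theta'$, and sum Lemma 4.3 at time $\underline t$ over $n$. Since $\underline t\ge t/2$, this gives
$$\mathbb E v_t^2\lesssim\varepsilon_t^3\,t^{-1/2},\qquad\mathbb E v_tv_t'\lesssim\varepsilon_t^{2+\nu}\,t^{-\nu/2}.$$
We have $\varepsilon_t\le\sqrt k(T-t)^{-1/4}$ and $\nu<2$, so the singularities at $0$ and $T$ are integrable.

For lower bounds, use (4.2) and Lemma 4.4 with $\varepsilon=c_R\sqrt k/2$. Together with (4.3), we obtain
$$\|v\|^2\asymp\kappa^{3/2},\qquad\|\bar v\|^2\lesssim\kappa^{1+\nu(q)/2},\qquad\|\bar v\|^2\gtrsim\kappa^{1+\nu_1/2}.\tag{4.7}$$
The last bound holds when $r_{\max}>0$ and $\nu(r_{\max})<\nu_1<2$.

**Step 2: the peak.** As $\nu(q)>1$, Proposition 4.1 gives $\|u-v\|=o(\kappa^{3/4})$. Hence $\langle\mathcal Ru,u\rangle\asymp\|u\|^2\asymp\kappa^{3/2}$. The subgradient inequality gives
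$$G(X)-G(X^\kappa)\ge\langle\mathcal Ru,u\rangle/\kappa\gtrsim\sqrt\kappa .$$
Using $u$ as a competitor in (3.5) for the charge $\kappa/2$ gives
$$G(X^{\kappa/2})-G(X^\kappa)\le\langle\mathcal Ru,u\rangle/\kappa\lesssim\sqrt\kappa .$$
Sum this over the charges $2^{-n}\kappa$. Since $X^{2^{-n}\kappa}\to X$ in $\mathcal A$ and $G$ is lower semicontinuous, assertion 1 follows.

**Step 3: the price in mean absolute value.** Projecting $\mathcal Ru=\kappa\lambda$ gives $(d_1+\mathcal K)\bar u=\kappa\bar\lambda$, that is,
$$(d_1+\mathcal K)(\bar u-\kappa\bar\lambda/d_1)=-\kappa\,\mathcal K\bar\lambda/d_1 .$$
By (3.3), $\|\mathcal K\bar\lambda\|^2\le\|\mathcal K\|\langle\mathcal K\lambda,\lambda\rangle\lesssim1$. Therefore
$$\Big\|P^\kappa-P^\circ+\frac{p_1}{d_1}\,\kappa\bar\lambda\Big\|\lesssim\kappa .\tag{4.8}$$
As $\bar\lambda\ge0$ and $\mathbb E\int_0^T\bar\lambda\,dt=1$, this gives the upper bound in assertion 2. For the lower bound, $\mathcal R1$ is deterministic and bounded, so
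$$\kappa=\langle\mathcal Ru,1\rangle=\langle\bar u,\mathcal R1\rangle\lesssim\mathbb E\int_0^T|\bar u|\,dt .$$

**Step 4: the price in mean square.** If $r_{\max}>0$, take $q=r_{\max}$. Proposition 4.1 and (4.7) give
$$\kappa^{1+\nu_1/2}\lesssim\|\bar u\|^2\lesssim\kappa^\theta,$$
the error $O(\kappa)$ in the norms being negligible because $\nu_1<2$. Let $\nu_1\downarrow\nu(r_{\max})$.

If $r_{\max}=0$, let $q\downarrow0$ in the upper bound, so that $\nu(q)\to2$. The lower bound $\|\bar u\|^2\gtrsim\kappa^2$ follows from assertion 2 and the Cauchy–Schwarz inequality. ∎

## 5 Interpretations

### 5.1 The peak charge as a tariff on the time of the peak

In (3.4), the term $\kappa\lambda$ acts as a surcharge on energy, specific to each node. Write $\lambda^\kappa$ for this multiplier. The process $X$ is continuous and Gaussian, and its increments have positive variance. Such a process almost surely attains its maximum at a single time $\tau^{\max}$ [12, Lemma 2.6].

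**Proposition 5.1.** For every bounded continuous adapted process $f$, we have $\langle\lambda^\kappa,f\rangle\to\mathbb E f_{\tau^{\max}}$ as $\kappa\downarrow0$.

**Proof.** We have $\langle\lambda^\kappa,X\rangle=G(X^\kappa)+\langle\mathcal Ru,u\rangle/\kappa\to G(X)$. Also $\langle\lambda^\kappa,X+\varepsilon f\rangle\le G(X+\varepsilon f)$. Hence, for $\varepsilon>0$,
$$\limsup_{\kappa\downarrow0}\langle\lambda^\kappa,f\rangle\le\big(G(X+\varepsilon f)-G(X)\big)/\varepsilon .$$
As $\varepsilon\downarrow0$, the maximizers of $X+\varepsilon f$ tend to $\tau^{\max}$. The right side therefore tends to $\mathbb Ef_{\tau^{\max}}$ by bounded convergence, which is Danskin's argument [7]. Repeat with $-f$. ∎

By (4.8), the population average of this surcharge lowers the price, up to an error of order $\kappa$ in $\mathcal A$. If $r_{\max}>0$, then $(P^\kappa-P^\circ)/\kappa$ is bounded in $L^1$ and unbounded in $L^2$. The mean square response then comes from rare dips in the price that are much deeper than $\kappa$.

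### 5.2 Quadratic charge against peak charge

**Proposition 5.2.** Assume $\bar X\ne0$ in $\mathcal A$, and let $\kappa$ be small. In the game without peak charge, raise $K$ to $K+\Delta$ so that the expected peak falls by at least $G(X)-G(X^\kappa)$. Then the mean square displacement of the price is $\gtrsim\kappa$, whereas under the peak charge it is $o(\kappa^{3/2})$.

**Proof.** The coefficients and initial value of the SDE in Proposition 3.3 are locally Lipschitz in $K$. So for $\Delta\le1$ the expected peak changes by $O(\Delta)$, and Theorem 4.1 forces $\Delta\gtrsim\sqrt\kappa$.

The new equilibrium is $\alpha^\circ-u_\Delta$, where $(\mathcal R+\Delta)u_\Delta=\Delta X$. Projecting gives $\|\bar u_\Delta\|\ge\Delta\|\bar X\|/(\|\mathcal R\|+\Delta)\gtrsim\sqrt\kappa$. The last claim holds because $\theta>3/2$. ∎

### 5.3 Example of nodes with independent production

Let $\sigma^c=0$. The loads are then correlated only because the batteries respond to the same price. In Proposition 3.3, $|\varsigma_0|$ is largest and $|\varsigma_1|$ is smallest at time $T$. Hence
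$$r_{\max}=\frac{m^2}{1+m^2},\qquad m=\frac{p_1\,\sigma^0\,(C+K)}{\sigma\,C\,(C+K+p_1)} .$$
As $\sigma^0$ ranges over $[0,\infty)$, the exponent $\theta$ takes every value in $(3/2,2]$. For instance, $m=1$ gives $\theta=7/4$. Any noise in the rest of the world makes $\kappa\mapsto P^\kappa\in\mathcal A$ non-Lipschitz at zero.

### 5.4 Conclusion

In this model, the peak of one node and the mean absolute price response have exponents that do not depend on the common noise. The mean square price response does depend on it, through the angle of a wedge. These laws concern a small charge on the instantaneous peak, in the mean field game with one region. We have not treated peaks averaged over a metering window, constraints on the batteries, or the game with finitely many players.
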